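\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\Lf}{\mathcal{L}_\phi}

\begin{document}

\title{A Counting Proof of the Master Theorem\\ for Quantum Property Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, elementary proof of Wang's master theorem, which turns two distributions with matching moments into a sample lower bound for estimating $\Lf(\rho)=\tr(\phi(d\rho))/d$ from copies of a $d$-dimensional state $\rho$.
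We keep Wang's hard instances and hybrid argument, and replace the quantum part of the analysis by one counting fact: a word of length $n$ has at most $n^k$ anagrams at Hamming distance $k$.
The proof evaluates no Haar integral and uses no Hilbert--Schmidt estimate, quantum channel, or representation theory.
It gives the full theorem, including the clause on diluted states, with explicit constants and a weaker hypothesis on the support of the distributions.
\end{abstract}

\tableofcontents

\section{Introduction}

Many problems in quantum property testing \cite{MdW16} ask about the spectrum of an unknown state.
In 2026, three independent works \cite{FOW26,LJ26,Wan26} showed that several of them need almost as many samples as tomography.
The most general of these results is the master theorem of Wang \cite{Wan26}, which reduces such lower bounds to classical moment matching.

This paper gives a simpler proof of that theorem.
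It rests on three observations.
\begin{itemize}
\item In a suitable basis, moving one eigenvalue of the hard state changes only off-diagonal entries.
\item The matrix of an optimal test on $n$ copies connects two basis words only if they are anagrams.
\item Each column of this matrix has norm at most $1$, and a word has few nearby anagrams.
\end{itemize}

\paragraph{Roadmap.}
Section~\ref{sec:tech} explains the argument and compares it with the original.
Sections~\ref{sec:prelim}--\ref{sec:master} contain the complete proof, which uses no result from \cite{Wan26}.
The new step is Lemma~\ref{lem:anagram}, together with the change of basis in Lemma~\ref{lem:indist}.

\subsection{Master theorem}

For a function $\phi\colon[0,\infty)\to\mathbb R$ and a $d$-dimensional state $\rho$, write
\[
\Lf(\rho)=\frac1d\tr\bigl(\phi(d\rho)\bigr).
\]

\begin{theorem}[Informal version of Theorem~\ref{thm:master}]
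Let $\nu_0,\nu_1$ be distributions on $[1-M,1+M]\cap[0,\infty)$ with mean at most $1$.
Suppose that their first $\lceil3\log d\rceil$ moments agree and that the expectations of $\phi$ under them differ by $g_\phi$.
Under mild bounds on $M$ and on the variation of $\phi$, estimating $\Lf(\rho)$ to additive error $g_\phi/24$ takes more than $d^2/(36M^2)$ samples.
If only the diluted state $p\rho\oplus(1-p)\sigma$ is supplied, the bound is multiplied by $1/p$.
\end{theorem}

Theorem~\ref{thm:master} contains every assertion of \cite[Theorem 4.2]{Wan26}.
As a minor by-product, the hypothesis $(1+M)^2=O(d/\log d)$ made there is relaxed to $1+M=O(d/\log d)$.

\subsection{Applications}

By taking $\phi(x)$ to be $-x\log x$, $x^\alpha$, $\max\{1-x,0\}$, and $\sqrt x$, Wang obtains lower bounds for estimating entropies, trace distance, the spectrum, and fidelity.
The bounds for rank testing and its relatives use the underlying indistinguishability statement, whose counterpart here is Lemma~\ref{lem:indist}.
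We claim no new application.
Section~\ref{sec:app} recalls the deduction for the von Neumann entropy as an example.

\subsection{Techniques}\label{sec:tech}

The hard state of \cite{Wan26} has a uniformly random eigenbasis and spectrum
\[
\frac1d\,(x_1,\dots,x_q,y,\dots,y),\qquad q=\lfloor d/4\rfloor,
\]
where the $x_i$ are drawn independently from $\nu_0$ or from $\nu_1$, and $y$ normalizes the trace.
The difficulty is to show that the two cases are indistinguishable.

\paragraph{Step 1: Moving an eigenvalue off the diagonal.}
An optimal test can be taken unitarily invariant, so we may evaluate it with any eigenbasis we like.
We take the eigenvector of $x_i$ to be the uniform superposition over the coordinates occupied by $x_i$ and the $y$'s.
The diagonal of the state then does not depend on $x_i$.
On those coordinates, each off-diagonal entry is $s$ times the diagonal entry, where $s=O(M/d)$ is affine in $x_i$.

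\paragraph{Step 2: Counting anagrams.}
The acceptance probability on $n$ copies is a polynomial in $s$.
Its coefficient of $s^k$ comes from pairs of basis words at Hamming distance $k$.
Invariance under diagonal unitaries removes every pair that is not a pair of anagrams, leaving at most $n^k$ relevant entries in each column of the test.
By Cauchy--Schwarz the coefficient is at most $n^{k/2}$ in absolute value.
The terms therefore decay geometrically while $|s|\sqrt n\le1/2$, which allows $n$ of order $d^2/M^2$.

\paragraph{Step 3: Matching moments.}
The acceptance probability is thus within $2^{-K}$ of a polynomial of degree at most $K$ in $x_i$.
If $K$ moments match, we can switch the $x_i$ from $\nu_0$ to $\nu_1$ one at a time at negligible cost.

\paragraph{Comparison with the original proof.}
The hard instances, the one-at-a-time replacement, and the separating intervals are Wang's.
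Table~\ref{tab:compare} lists what changes.
Both proofs use Cauchy--Schwarz, and the factor $k!$ in our count plays the role of the $k!$ in Wang's Haar moments.
However, Wang's basic estimate concerns a perturbation of the maximally mixed state, and further reductions are needed to carry it to the states of interest.
Our count allows arbitrary diagonal entries outside the perturbed block, so it applies to those states directly.

\begin{table}[ht]
\centering
\caption{The quantum steps of the two proofs.}\label{tab:compare}
\begin{tabular}{p{0.18\textwidth}p{0.44\textwidth}p{0.28\textwidth}}
\toprule
Task & \cite{Wan26} & This paper\\
\midrule
One eigenvalue & Beta moments of Haar overlaps, and a Hilbert--Schmidt expansion over two independent Haar vectors (Lemmas 2.4 and 3.2) & One fixed basis and a count of anagrams (Lemma~\ref{lem:anagram})\\
\addlinespace
The remaining eigenvalues & Conditioning on their random eigenvectors, a simulating channel, contractivity, and joint convexity (Lemma 3.4) & No reduction: they are fixed diagonal entries\\
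\addlinespace
Diluted states & A binomial decomposition of the trace distance and a tail bound (Theorem 4.2) & No reduction: the same count gives the factor $p$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}

\begin{itemize}
\item \emph{Other near-quadratic lower bounds.}
Fanizza, O'Donnell, and Wadhwa \cite{FOW26} analyze tilted products of random projectors through Jucys--Murphy elements.
Lee and Jo \cite{LJ26} analyze size-biased Wishart ensembles through Schur measures.
Both treat particular problems rather than a general $\phi$.
As reported in \cite{FOW26}, the first version of \cite{Wan26} also used representation theory.
We compare with its later operator-level proof, the simplest we know of, and follow the numbering of that version.
A related second-moment argument for mixedness testing appears in \cite{OW25}.

\item \emph{Sources of our tools.}
Moment matching for functionals of classical distributions is developed in \cite{JVHW15,WY16}.
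Treating a symmetrized acceptance probability as a polynomial is the polynomial method \cite{BBC+01}.
Kayal, Magniez, Sen, and Szab\'o \cite{KMSS26} combine a hybrid argument, Taylor truncation, and moment matching much as in Step~3, for quantum queries to a classical function.
That phase invariance confines a matrix to pairs of anagrams is standard, and is used for random phase states in \cite{NKM14,JLS18}.
To our knowledge, its use in Steps~1 and~2 is new.
\end{itemize}

\subsection{Recent developments}

The lower bounds of \cite{Wan26} have since been matched up to constant factors for the von Neumann entropy \cite{CGW26} and for the spectrum \cite{BST26}.

\subsection{AI use disclosure}

This paper, including its proofs, was written by an AI system.

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural, $[m]=\{1,\dots,m\}$, and $\Id$ denotes the identity.

\subsection{Moment Matching}

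\begin{definition}
A pair $(\nu_0,\nu_1)$ of probability distributions on a compact interval is a \emph{$K$-moment matching} if each polynomial of degree at most $K$ has the same expectation under both.
We always take $K\ge1$, so the two distributions have a common mean.
\end{definition}

\subsection{Two Standard Bounds}

The trace distance $\mathrm T(\Omega_0,\Omega_1)=\frac12\|\Omega_1-\Omega_0\|_1$ between two states satisfies \cite{Hel67}
\begin{equation}\label{eq:helstrom}
\mathrm T(\Omega_0,\Omega_1)=\max_{0\le Q\le\Id}\tr\bigl(Q(\Omega_1-\Omega_0)\bigr).
\end{equation}
The maximum is attained by the spectral projector of $\Omega_1-\Omega_0$ for its positive eigenvalues.
This projector commutes with every unitary that commutes with both states.

\begin{lemma}[Chernoff bound]\label{lem:chernoff}
Let $S$ be a sum of at most $d/4$ independent random variables in $[0,B]$, each of mean at most $1$.
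Then $\Pr[S>d/2]\le e^{-d/(15B)}$.
\end{lemma}

\begin{proof}
Since $e^t\le1+(e-1)t$ on $[0,1]$, each summand $X$ satisfies $\E[e^{X/B}]\le e^{(e-1)/B}$.
Markov's inequality for $e^{S/B}$ gives $\Pr[S>d/2]\le e^{-(3-e)d/(4B)}$, and $(3-e)/4>1/15$.
\end{proof}

\section{Moment Encoding by Counting}

We first bound the response of a phase-invariant test to off-diagonal entries, and then apply the bound to each eigenvalue of the hard instances in turn.

\subsection{Counting Anagrams}

The standard basis of $(\mathbb C^m)^{\otimes n}$ is indexed by words $u\in[m]^n$.
Two words are \emph{anagrams} if every letter occurs equally often in both.

\begin{lemma}[Anagram bound]\label{lem:anagram}
Let $\pi$ be a probability distribution on $[m]$ that takes a constant value $\lambda$ on a set $V\subseteq[m]$, and let $w=\lambda|V|$.
For $s\in\mathbb R$, put
\[
\tau_s=\diag(\pi_1,\dots,\pi_m)+s\lambda\sum_{\substack{a,a'\in V\\ a\ne a'}}\ket a\bra{a'}.
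\]
Suppose that $0\le Q\le\Id$ commutes with $Z^{\otimes n}$ for every diagonal unitary $Z$ on $\mathbb C^m$.
Then the coefficients of the polynomial $\tr(Q\tau_s^{\otimes n})=\sum_{k=0}^n\beta_ks^k$ satisfy
\[
|\beta_k|\le(nw)^{k/2}.
\]
\end{lemma}

\begin{proof}
For $Z=\diag(z_1,\dots,z_m)$, the vector $\ket u$ is an eigenvector of $Z^{\otimes n}$ with eigenvalue $z_{u_1}\cdots z_{u_n}$.
If $u$ and $v$ are not anagrams, their eigenvalues differ for some $Z$, and so $\bra vQ\ket u=0$.

Let $N_k(u)$ be the set of anagrams of $u$ that differ from $u$ in exactly $k$ positions, all holding letters of $V$.
The entry $\bra a\tau_s\ket{a'}$ equals $\pi_a$ if $a=a'$, equals $s\pi_a$ if $a,a'$ are distinct letters of $V$, and is zero otherwise.
Expanding $\tr(Q\tau_s^{\otimes n})=\sum_{u,v}\bra vQ\ket u\prod_j\bra{u_j}\tau_s\ket{v_j}$ therefore gives
\[
\beta_k=\E_{u\sim\pi^{\otimes n}}\Biggl[\,\sum_{v\in N_k(u)}\bra vQ\ket u\Biggr].
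\]
Since $\|Q\ket u\|\le1$, Cauchy--Schwarz bounds the absolute value of the inner sum by $\sqrt{|N_k(u)|}$.

Every word in $N_k(u)$ is obtained by choosing $k$ positions at which $u$ has letters of $V$ and permuting those letters.
A given set of $k$ positions is eligible with probability $w^k$.
Hence, by Jensen's inequality,
\[
|\beta_k|^2\le\E_{u\sim\pi^{\otimes n}}\bigl[|N_k(u)|\bigr]\le\binom nk\,w^k\,k!\le(nw)^k.\qedhere
\]
\end{proof}

\subsection{Replacing the Eigenvalues}

The following ensembles are those of \cite[Definition 3.3]{Wan26}, except that we cut off at $S>d$ instead of $S>d/2$.

\begin{definition}[Hard instances]\label{def:hard}
Let $d\ge4$, $q=\lfloor d/4\rfloor$, and $r=d-q$.
For $x\in[0,\infty)^q$, put $S=\sum_ix_i$ and $y=(d-S)/r$, and define
\[
\rho_x=\frac1d\diag(x_1,\dots,x_q,\underbrace{y,\dots,y}_{r})\quad\text{if }S\le d,
\qquad \rho_x=\frac{\Id}{d}\quad\text{otherwise}.
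\]
Given $(\nu_0,\nu_1)$ and $b\in\{0,1\}$, let $\Pi_b$ be the law of $U\rho_xU^\dagger$, where $x\sim\nu_b^{\otimes q}$ and $U$ is an independent Haar-random unitary.
\end{definition}

\begin{lemma}[Indistinguishability]\label{lem:indist}
Let $d\ge4$, and let $(\nu_0,\nu_1)$ be a $K$-moment matching on an interval $I\subseteq[0,\infty)$ with mean at most $1$.
Put $M=\sup_{t\in I}|t-1|$ and assume $1+M\le d/2$.
For $0<p\le1$ and a fixed state $\sigma$, let
\[
\Omega_b=\E_{\rho\sim\Pi_b}\bigl[(p\rho\oplus(1-p)\sigma)^{\otimes n}\bigr].
\]
If $36npM^2\le d^2$, then
\[
\mathrm T(\Omega_0,\Omega_1)\le q\,(2^{1-K}+\delta),\qquad\text{where }\delta=e^{-d/(15(1+M))}.
\]
\end{lemma}

\begin{proof}
\emph{The optimal test.}
Work in a basis in which $\sigma$ is diagonal, and let $Q$ be the spectral projector attaining \eqref{eq:helstrom}.
Both $\Omega_b$ commute with $(U\oplus Z)^{\otimes n}$ for every unitary $U$ on $\mathbb C^d$ and every diagonal unitary $Z$ on the space of $\sigma$.
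Hence so does $Q$.
In particular $Q$ satisfies the hypothesis of Lemma~\ref{lem:anagram}, and
\[
f(x)=\tr\Bigl(Q\,\bigl(pU\rho_xU^\dagger\oplus(1-p)\sigma\bigr)^{\otimes n}\Bigr)\in[0,1]
\]
does not depend on $U$.
Thus
\begin{equation}\label{eq:scalar}
\mathrm T(\Omega_0,\Omega_1)=\E_{x\sim\nu_1^{\otimes q}}[f(x)]-\E_{x\sim\nu_0^{\otimes q}}[f(x)].
\end{equation}

\emph{One eigenvalue.}
Fix $i\in[q]$ and values $x_j\in I$ for $j\ne i$ whose sum $S'$ is at most $d/2$.
Let $x_i$ range over $I$.
Then $S\le d/2+1+M\le d$, so $\rho_x$ is given by the first case of Definition~\ref{def:hard}.
Let $V=\{i\}\cup\{q+1,\dots,d\}$.
Choose $U$ to fix the basis vectors outside $V$ and to send $\ket i$ to $(r+1)^{-1/2}\sum_{a\in V}\ket a$.
Conjugation by $U$ changes only the block of $d\rho_x$ indexed by $V$:
\[
y\,\Id_V+(x_i-y)\ket i\bra i\quad\longmapsto\quad y\,\Id_V+\frac{x_i-y}{r+1}\sum_{a,a'\in V}\ket a\bra{a'}.
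\]
The new diagonal entries all equal $(x_i+ry)/(r+1)=(d-S')/(r+1)$, which does not depend on $x_i$.
So $pU\rho_xU^\dagger\oplus(1-p)\sigma$ is the matrix $\tau_s$ of Lemma~\ref{lem:anagram}, for a distribution $\pi$ that does not depend on $x_i$, with
\[
w=\frac{p(d-S')}{d}\le p,\qquad s=\frac{x_i-y}{d-S'}.
\]
Here $s$ is affine in $x_i$, because $y$ is.
Also $|y-1|=|q-S|/r\le qM/r\le M/3$, so
\[
|s|\sqrt{nw}\le\frac{4M/3}{d/2}\sqrt{np}\le\frac12.
\]
By Lemma~\ref{lem:anagram}, $f(x)=\sum_k\beta_ks^k$ with $|\beta_ks^k|\le2^{-k}$.
Dropping the terms with $k>K$ shows that, for $x_i\in I$, the function $f$ is within $2^{-K}$ of a polynomial in $x_i$ of degree at most $K$.
Its expectations under $x_i\sim\nu_0$ and $x_i\sim\nu_1$ therefore differ by at most $2^{1-K}$.

\emph{All eigenvalues.}
In \eqref{eq:scalar}, change the laws of $x_1,\dots,x_q$ from $\nu_0$ to $\nu_1$ one at a time.
At each step, condition on the other coordinates.
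The conditional expectation of $f$ changes by at most $2^{1-K}$ if $S'\le d/2$, and by at most $1$ otherwise.
The second case has probability at most $\delta$ by Lemma~\ref{lem:chernoff}.
Summing over the $q$ steps proves the claim.
\end{proof}

\section{Proof of the Master Theorem}\label{sec:master}

We use the notation of \cite{Wan26}.

\begin{definition}[Parameters]
For distributions $\nu_0,\nu_1$ on $I=[a_0,b_0]\subseteq[0,\infty)$ and a measurable function $\phi\colon[0,\infty)\to\mathbb R$, let $L_\phi$ be the Lipschitz constant of $\phi$ on $[1/2,4/3]$, and let
\[
M=\sup_{t\in I}|t-1|,\qquad
A_\phi=\sup_{t,t'\in I}|\phi(t)-\phi(t')|,\qquad
g_\phi=\Bigl|\E_{X\sim\nu_1}[\phi(X)]-\E_{X\sim\nu_0}[\phi(X)]\Bigr|.
\]
\end{definition}

\begin{theorem}[Master theorem]\label{thm:master}
Fix $\gamma\ge1$, and put $C=3\gamma$ and $c=1/(2000\gamma)$.
Let $(\nu_0,\nu_1)$ be a $K$-moment matching on $I=[a_0,b_0]\subseteq[0,\infty)$ with mean $\nu\le1$, and let $\phi$ have $A_\phi,L_\phi<\infty$ and $g_\phi>0$.
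Let $d\ge2$ satisfy
\begin{equation}\label{eq:conditions}
K\ge C\log d,\qquad 1+M\le\frac{cd}{\log d},\qquad \frac{A_\phi+(b_0-a_0)L_\phi}{g_\phi}\le c\sqrt d.
\end{equation}
Then there exist distributions $\Pi_0,\Pi_1$ on $d$-dimensional states, and intervals $I_0,I_1$ at distance at least $g_\phi/8$, for which
\begin{align}
\mathrm T\Bigl(\E_{\rho\sim\Pi_0}[\rho^{\otimes n}],\E_{\rho\sim\Pi_1}[\rho^{\otimes n}]\Bigr)&\le d^{-\gamma}&&\text{for all }n\le\frac{d^2}{36M^2},\label{eq:close}\\
\Pr_{\rho\sim\Pi_b}[\Lf(\rho)\in I_b]&\ge0.99&&\text{for }b\in\{0,1\}.\label{eq:separate}
\end{align}
Moreover, the following hold for estimators that succeed with probability at least $2/3$ on every input state.
\begin{enumerate}
\item[(1)] An estimator of $\Lf$ on $d$-dimensional states with additive error $g_\phi/24$ needs more than $d^2/(36M^2)$ samples.
\item[(2)] Let $0<p\le1$, let $\sigma$ be a $d'$-dimensional state, and let $\Phi$ be a functional on $(d+d')$-dimensional states.
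Suppose that intervals $J_0,J_1$ at distance more than $2\varepsilon$ satisfy
\[
\Pr_{\rho\sim\Pi_b}\bigl[\Phi(p\rho\oplus(1-p)\sigma)\in J_b\bigr]\ge0.99\qquad\text{for }b\in\{0,1\}.
\]
Then an estimator of $\Phi$ with additive error $\varepsilon$ needs more than $d^2/(36pM^2)$ samples.
\end{enumerate}
\end{theorem}

This implies \cite[Theorem 4.2]{Wan26}: the hypothesis $(1+M)^2\le cd/\log d$ there implies ours, and the range $n\le cd^2/M^2$ there lies within ours.

\begin{proof}
The second condition in \eqref{eq:conditions} forces $d>1000$ and $1+M\le d/2$.
Take $\Pi_0,\Pi_1$ from Definition~\ref{def:hard}, and note that $d/5\le q\le d/4$.

\emph{Indistinguishability.}
The first two conditions give $2^{-K}\le d^{-2\gamma}$ and $\delta\le d^{-2\gamma}$.
For every $p$ and $\sigma$, Lemma~\ref{lem:indist} thus yields
\begin{equation}\label{eq:diluted}
\mathrm T(\Omega_0,\Omega_1)\le\frac d4\cdot3d^{-2\gamma}\le d^{-\gamma}\qquad\text{for all }n\le\frac{d^2}{36pM^2}.
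\end{equation}
The case $p=1$ is \eqref{eq:close}.

\emph{Separation.}
Put $\mu_b=\E_{X\sim\nu_b}[\phi(X)]$ and $\bar y=(d-q\nu)/r$, and let
\[
\theta_b=\frac{q\mu_b+r\phi(\bar y)}{d},\qquad I_b=\Bigl[\theta_b-\frac{qg_\phi}{8d},\ \theta_b+\frac{qg_\phi}{8d}\Bigr].
\]
Then $\dist(I_0,I_1)=3qg_\phi/(4d)\ge g_\phi/8$.
Draw $x\sim\nu_b^{\otimes q}$.
If $S\le d/2$, then $d\,\Lf(\rho_x)=\sum_i\phi(x_i)+r\phi(y)$ and $y,\bar y\in[1/2,4/3]$, so
\[
d\,|\Lf(\rho_x)-\theta_b|\le W,\qquad\text{where }W=\Bigl|\sum_{i=1}^q(\phi(x_i)-\mu_b)\Bigr|+L_\phi\Bigl|\sum_{i=1}^q(x_i-\nu)\Bigr|.
\]
The two sums have mean zero and variances at most $qA_\phi^2$ and $q(b_0-a_0)^2$.
The third condition therefore gives $\E[W]\le c\sqrt{qd}\,g_\phi$.
Since $\Lf$ is unitarily invariant, Lemma~\ref{lem:chernoff} and Markov's inequality give
\[
\Pr_{\rho\sim\Pi_b}[\Lf(\rho)\notin I_b]\le\Pr[S>d/2]+\Pr[W>qg_\phi/8]\le\delta+8c\sqrt{d/q}\le10^{-6}+18c<0.01.
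\]
This is \eqref{eq:separate}.

\emph{Lower bounds.}
For (2), run an $n$-sample estimator on $p\rho\oplus(1-p)\sigma$ and accept if its output is within $\varepsilon$ of $J_1$.
When $\rho\sim\Pi_b$, the output is within $\varepsilon$ of $J_b$ with probability at least $0.99\cdot\frac23=0.66$.
No number is within $\varepsilon$ of both intervals.
The test therefore accepts $\Omega_1$ with probability at least $0.66$, and $\Omega_0$ with probability at most $0.34$.
By \eqref{eq:helstrom}, $\mathrm T(\Omega_0,\Omega_1)\ge0.32$, so \eqref{eq:diluted} forces $n>d^2/(36pM^2)$.
Item (1) is the same argument with $p=1$, the functional $\Lf$, the intervals $I_b$, and $\varepsilon=g_\phi/24$.
\end{proof}

\section{Application: Von Neumann Entropy Estimation}\label{sec:app}

To illustrate item (2), we recall how \cite{Wan26} obtains the near-quadratic term of the lower bound for $\mathrm S(\rho)=-\tr(\rho\log\rho)$.
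The classical input is due to Wu and Yang.

\begin{lemma}[{\cite[Lemma 5 and Appendix E]{WY16}}]\label{lem:wy}
There are constants $c_0,c_1>0$ with the following property.
For every sufficiently large $K$, there is a $K$-moment matching on $[c_0/K^2,1]$ under which the two expectations of $\log(1/X)$ differ by at least $c_1$.
\end{lemma}

\begin{theorem}[\cite{Wan26}]
For sufficiently large $d$ and $0<\varepsilon\le c_1/24$, the number of samples needed to estimate the von Neumann entropy of a $(d+1)$-dimensional state to additive error $\varepsilon$ is
\[
\Omega\left(\frac{d^2}{\varepsilon\log^2d\cdot\max\{1,\varepsilon\log^2d\}}\right).
\]
\end{theorem}

\begin{proof}
Let $\phi(t)=-t\log t$, and set
\[
K=\lceil3\log d\rceil,\qquad\eta=\frac{c_0}{K^2},\qquad\alpha=\max\Bigl\{\eta,\frac{24\varepsilon}{c_1}\Bigr\}\le1,\qquad p=\frac{24\varepsilon}{c_1\alpha}\le1.
\]
As in \cite{WY16}, draw $X$ from either distribution of Lemma~\ref{lem:wy}, and let $Y=\alpha X/\eta$ with probability $\eta/X$ and $Y=0$ otherwise.
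For $j\ge1$,
\[
\E[Y^j]=\alpha^j\eta^{1-j}\E[X^{j-1}],\qquad\E[\phi(Y)]=\alpha\log(\eta/\alpha)+\alpha\E[\log(1/X)].
\]
The two laws of $Y$ thus form a $K$-moment matching on $[0,\alpha/\eta]$ with mean $\alpha$, with $g_\phi\ge c_1\alpha$ and $M\le\alpha/\eta$.
Each of $\alpha/\eta$, $A_\phi$, $L_\phi$, and $1/g_\phi$ is $O(\log^3d)$, so \eqref{eq:conditions} holds with $\gamma=1$ for large $d$.

Take $\sigma$ to be one-dimensional.
Then $\mathrm S(p\rho\oplus(1-p)\sigma)$ equals $p\Lf(\rho)$ plus a constant independent of $\rho$.
This affine map sends $I_0,I_1$ to intervals at distance at least $pg_\phi/8\ge3\varepsilon$.
Theorem~\ref{thm:master}(2) now gives the lower bound $d^2/(36pM^2)=\Omega(d^2\eta^2/(\varepsilon\alpha))$, which is the stated one.
\end{proof}

\end{document}
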